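\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,paralist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\BC}{\textup{BEST-CORE}}
\newcommand{\BI}{\textup{BEST-IS}}
\newcommand{\BB}{\textup{BEST-CORE-IS}}

\title{On Approximating the Best Stable Partition\\ in Hedonic Games with Common Ranking Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a hedonic game with common ranking property (HGCRP), all members of a coalition receive the same utility. For games given by individually rational coalition lists, Caskurlu and Kizilkaya showed that a greedy algorithm finds a core stable and individually stable partition whose welfare is within a factor $n$ of optimal, where $n$ is the number of agents. We determine how far this factor can be improved in polynomial time when the output must be stable and is compared with the best stable partition. The answer depends on the stability concept. For core stability, the optimal ratio is $\Theta(n\log\log n/\log n)$ under the Exponential Time Hypothesis. For core and individual stability together, the ratio $\epsilon n$ is achievable for every fixed $\epsilon>0$, but $n/g(n)$ is not achievable for any computable, non-decreasing, unbounded $g$ unless $\mathbf{FPT}=\mathbf{W[1]}$. For individual stability alone, the greedy algorithm has ratio $n/2$, and $n/2-n^{\epsilon}$ is \textbf{NP}-hard. When coalitions have at most $k$ members, for a fixed $k\ge3$, the greedy ratio $k$ is optimal for individual stability unless $\mathbf{P}=\mathbf{NP}$. For core stability, the ratio $k-1-\epsilon$ is then \textbf{NP}-hard, whereas $k-1/2$ is not unless $\mathbf{NP}=\mathbf{coNP}$.
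\end{abstract}

\section{Introduction}

A \emph{hedonic game} describes how a set of agents splits into coalitions when each agent cares only about who is in her own coalition \cite{dreze,bj}. The game has the \emph{common ranking property} if the members of any coalition all receive the same utility. Farrell and Scotchmer \cite{fs} introduced these games (HGCRP) to model partnerships that divide their output equally.

Two solution concepts are central here. A partition is \emph{core stable} if no group of agents would all gain by forming a new coalition. It is \emph{individually stable} if no single agent would gain by leaving to be alone or by moving to a coalition that accepts her. Neither property implies the other.

Caskurlu and Kizilkaya \cite{ck} proved that every HGCRP instance has a partition that has both properties and is Pareto optimal. They also gave a greedy algorithm that finds a partition with both properties, and showed that its total utility, or \emph{welfare}, is at least $1/n$ of the social optimum. Since they showed that the price of stability is $n$, no algorithm with core stable output can do better against the social optimum. This leaves open how much of the loss is due to the algorithm. An instance may have excellent stable partitions while the greedy algorithm returns a poor one. We therefore compare algorithms with the \emph{best stable partition}.

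Earlier lower bounds are far from the greedy ratio. Without stability, maximizing welfare is weighted set packing over $n$ elements, which has a $\sqrt n$-approximation \cite{los}.\footnote{Theorem 6 in the arXiv version of \cite{ck} states an inapproximability bound of $n^{1-\epsilon}$ for this problem. Its reduction from independent set creates one agent per \emph{edge}, so in terms of the number of agents it gives $n^{1/2-\epsilon}$. By \cite{los}, the exponent $1/2$ cannot be raised unless $\mathbf{P}=\mathbf{NP}$.} When coalitions have at most $k$ members, the ratios $(k+1)/2+\epsilon$ \cite{berman} and $(1/4+\epsilon)k+O_\epsilon(1)$ \cite{hu} are achievable. With stability, the closest work we know of concerns coalitions of size at most two. There, core stable partitions correspond to greedy matchings \cite{adn}, and Deligkas, Mertzios and Spirakis \cite{dms} proved that finding the heaviest greedy matching is \textbf{APX}-complete.

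\medskip
\noindent\textbf{Our Contributions}
\medskip

As in \cite{ck}, instances are given by individually rational coalition lists. We begin with the core.

\medskip
\textbf{RQ1.} \textit{How well can the best core stable partition be approximated?}
\medskip

The ratio $O(n\log\log n/\log n)$ is achievable in polynomial time (Corollary~\ref{cor:core}). Under the Exponential Time Hypothesis (ETH), no ratio of smaller order is achievable (Theorem~\ref{thm:coreLB}). The algorithm behind the upper bound need not preserve individual stability, which the greedy algorithm provides.

\medskip
\textbf{RQ2.} \textit{Is the same improvement possible when both kinds of stability are required?}
\medskip

It is not, unless $\mathbf{FPT}=\mathbf{W[1]}$. The ratio $n$ can be divided by any constant (Theorem~\ref{thm:bothUB}), but under this assumption it cannot be divided by any computable, non-decreasing, unbounded function (Theorem~\ref{thm:bothLB}). The lower bound holds even if the algorithm competes only with partitions that are also Pareto optimal.

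\medskip
\textbf{RQ3.} \textit{Does the problem become easier when only individual stability is required?}
\medskip

It becomes harder. The greedy algorithm has ratio $n/2$ (Theorem~\ref{thm:isUB}), and the ratio $n/2-n^\epsilon$ is \textbf{NP}-hard (Theorem~\ref{thm:isLB}). Thus even the leading constant is optimal unless $\mathbf{P}=\mathbf{NP}$.

\medskip
\textbf{RQ4.} \textit{Can the greedy ratio $k$ be improved when coalitions have at most $k$ members?}
\medskip

Fix $k\ge3$. For individual stability, every constant ratio below $k$ is \textbf{NP}-hard (Theorem~\ref{thm:isK}). For core stability, with or without individual stability, every constant ratio below $k-1$ is \textbf{NP}-hard (Theorem~\ref{thm:coreK}). We do not determine the exact threshold in this last case. For core stability alone, we show that the hardness factor cannot be raised to $k-1/2$ unless $\mathbf{NP}=\mathbf{coNP}$ (Corollary~\ref{cor:pls}).

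\section{Notation and Preliminaries}

An instance is a pair $(N,U)$, where $N$ is a set of $n$ agents and $U$ assigns a non-negative rational \emph{joint utility} to each nonempty subset of $N$. A coalition $S$ is \emph{listed} if $U(S)\ge U(\{i\})$ for all $i\in S$. The input consists of the listed coalitions and their utilities \cite{ballester}. We write $m$ for their number and $L$ for the input length. A size bound $k$ means that every listed coalition has at most $k$ members.

For a partition $\pi$ of $N$, let $\pi(i)$ be the coalition of agent $i$, let $u_i(\pi)=U(\pi(i))$, and let $W(\pi)=\sum_i u_i(\pi)$. We write $T+i$ for $T\cup\{i\}$.

\medskip
\begin{compactitem}
\item[--] A coalition $S$ \emph{blocks} $\pi$ if $U(S)>u_i(\pi)$ for all $i\in S$. The partition is \emph{core stable} if nothing blocks it.
\item[--] An agent $i\notin T$ \emph{can join} $T\in\pi$ if $U(T+i)>u_i(\pi)$ and $U(T+i)\ge U(T)$. The partition is \emph{individually stable} if all its coalitions are listed and no agent can join any of them.
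\end{compactitem}
\medskip

A core stable partition also consists of listed coalitions, since otherwise a singleton blocks it. If $\pi$ consists of listed coalitions, then every blocking coalition is listed, and so is $T+i$ whenever $i$ can join $T$. Unlisted coalitions can therefore be ignored.

The problems \BC, \BI\ and \BB\ ask for a partition of maximum welfare among those that are core stable, individually stable, or both, respectively. An algorithm has \emph{ratio} $\rho$ if it returns a partition of the required kind with at least $1/\rho$ of this maximum. Algorithms are deterministic, ratios that depend on $n$ are required only for sufficiently large $n$, and logarithms are binary.

\emph{In all constructions, singletons have utility $1$, and coalitions that are not mentioned have utility $0$ and are therefore unlisted.} The following examples, in which $H$ is large, show that the three optima can be far apart.

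\begin{example}
Let $n\ge3$, $U(N)=H$ and $U(\{1,2\})=H+1$. The partition $\{N\}$ is individually stable and has welfare $nH$. Every core stable partition contains $\{1,2\}$ and has welfare about $2H$.
\end{example}

\begin{example}
Let $n\ge4$, $U(\{1,2\})=U(\{1,2,3\})=H+1$ and $U(\{3,\dots,n\})=H$. The partition $\{\{1,2\},\{3,\dots,n\}\}$ is core stable and has welfare about $nH$. Agent $3$ can join $\{1,2\}$, so every partition with both properties contains $\{1,2,3\}$ and has welfare about $3H$.
\end{example}

A \emph{greedy sequence} is a sequence of disjoint listed coalitions, each of which has maximum utility among the listed coalitions disjoint from its predecessors. Its utilities are non-increasing, and it can always be continued until it covers $N$. The algorithm of \cite{ck}, which we call \textsc{Greedy}, builds such a sequence and breaks ties in favor of larger coalitions. Part (a) of the next lemma is the classical argument of \cite{fs}.

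\begin{lemma}\label{lem:greedy}
\textup{(a)} A greedy sequence that covers $N$ is a core stable partition. Conversely, the coalitions of a core stable partition, in any order of non-increasing utility, form a greedy sequence.

\textup{(b)} If $\pi$ is core stable and $i$ can join $T\in\pi$, then $U(T+i)=U(T)>u_i(\pi)$.
\end{lemma}

\begin{proof}
(a) The first coalition of a greedy sequence that meets a listed coalition $S$ has utility at least $U(S)$, so $S$ does not block. Conversely, let $C_1,C_2,\dots$ be sorted by non-increasing utility. A coalition disjoint from $C_1,\dots,C_{j-1}$ with utility above $U(C_j)$ would block. (b) If $U(T+i)>U(T)$, then $T+i$ blocks.
\end{proof}

For $1\le t\le n$, let $W_t(\pi)$ be the sum of the $t$ largest agent utilities in $\pi$. Since $\frac tn W(\pi)\le W_t(\pi)\le W(\pi)$, we have
\begin{equation}\label{eq:top}
W_t(\pi)\ge W_t(\pi^*)\quad\Longrightarrow\quad W(\pi^*)\le\frac nt\,W(\pi).
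\end{equation}

\section{Core Stable Partitions}

This section gives matching upper and lower bounds for \BC. The upper bound combines bounded branching with the color coding method of Alon, Yuster and Zwick \cite{ayz}, for which we need the following result.

\begin{theorem}[Naor, Schulman and Srinivasan \cite{nss}]\label{thm:nss}
For $t\le n$, one can construct in time $2^{O(t)}n^{O(1)}$ a family of maps from $\{1,\dots,n\}$ to $\{1,\dots,t\}$ such that every set of at most $t$ elements is mapped injectively by some member of the family.
\end{theorem}

\begin{theorem}\label{thm:coreUB}
For $1\le t\le n$, a partition maximizing $W_t$ among all core stable partitions can be found in time $t^{O(t)}L^{O(1)}$.
\end{theorem}

\begin{proof}
Let $\pi^*$ be such a partition, with coalitions $C_1,C_2,\dots$ in order of non-increasing utility. Let $p$ be the least index with $|C_1|+\dots+|C_p|\ge t$. Put $Z=C_p$ and $A=C_1\cup\dots\cup C_{p-1}$, so that $|A|<t$ and $p\le t$. Call a listed coalition \emph{small} if it has fewer than $t$ members.

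The algorithm tries all outcomes of the guesses below. We describe the branch in which they are all correct.

\medskip
\begin{compactenum}
\item Guess $Z$, $p$ and the sizes $|C_1|,\dots,|C_{p-1}|$.
\item Start with $D=\emptyset$. While some small coalition $S$ with $U(S)>U(Z)$ is disjoint from $D$, take such an $S$ of maximum utility, guess an agent $i\in S$ with $u_i(\pi^*)\ge U(S)$, and add her to $D$.
\item Guess a map $\lambda:N\to\{1,\dots,t\}$ that takes the value $j$ on $C_j$ for every $j<p$.
\item For each $j<p$, choose a listed coalition $C'_j$ of maximum utility subject to
\[
|C'_j|=|C_j|\qquad\text{and}\qquad D\cap\lambda^{-1}(j)\subseteq C'_j\subseteq\lambda^{-1}(j)\setminus Z .
\]
\item Build a greedy sequence covering $N$, breaking ties in favor of $\mathcal P=\{C'_1,\dots,C'_{p-1},Z\}$. Call the resulting partition $\pi$.
\end{compactenum}
\medskip

Step 1 has $m\,t^{O(t)}$ outcomes. The agent in Step 2 exists because $S$ does not block $\pi^*$. She lies in $A$, since her utility exceeds $U(Z)$. Step 2 thus has fewer than $t$ iterations, each with fewer than $t$ options. In Step 3 it suffices to try each map of Theorem~\ref{thm:nss} followed by each of the $t^t$ maps from $\{1,\dots,t\}$ to itself, because one of the former is injective on $A$.

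We discard branches in which Step 2 needs $t$ iterations or Step 4 has no candidate. All other branches give core stable partitions, and we return one with the largest $W_t$. The running time is as claimed. It remains to prove $W_t(\pi)\ge W_t(\pi^*)$ in the correct branch.

Since $D\subseteq A$, the coalition $C_j$ is a candidate in Step 4. Hence $U(C'_j)\ge U(C_j)\ge U(Z)$. The members of $\mathcal P$ are pairwise disjoint, and they have the following property:
\begin{quote}
$(*)$ Every small $S$ with $U(S)>U(Z)$ meets some $C'_j$ with $U(C'_j)\ge U(S)$.
\end{quote}
Indeed, $S$ meets the final set $D$. Let $i$ be the first member of $S$ added to $D$. At that moment $S$ was eligible in Step 2, so $u_i(\pi^*)\ge U(S)$. For $j=\lambda(i)$ we have $i\in C_j\cap C'_j$, and so $U(C'_j)\ge U(C_j)\ge U(S)$.

Let $Y$ consist of the agents of $C'_1,\dots,C'_{p-1}$ and $t-|A|$ agents of $Z$. Then $|Y|=t$, and the utilities that $\mathcal P$ gives to $Y$ sum to at least $W_t(\pi^*)$. If Step 5 picks all of $\mathcal P$ before any other coalition, we are done.

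Otherwise, let $S$ be its first pick outside $\mathcal P$. At that moment some members of $\mathcal P$ are unpicked. They are all still available, so by the tie-breaking rule they have utility strictly below $U(S)$. In particular, $U(S)>U(Z)$. If $S$ were small, the coalition $C'_j$ given by $(*)$ would have been picked already, which is impossible because it meets $S$. Hence $|S|\ge t$. Replace the agents of $Y$ that lie in unpicked members of $\mathcal P$ by distinct agents of $S$. This gives $t$ distinct agents whose utilities in $\pi$ sum to at least $W_t(\pi^*)$.
\end{proof}

For a constant $\delta>0$ and $t=\lceil\log n/(\delta\log\log n)\rceil$, the factor $t^{O(t)}$ is polynomial in $n$. Applying \eqref{eq:top} gives the following.

\begin{corollary}\label{cor:core}
For every fixed $\delta>0$, \BC\ can be approximated within $\delta n\log\log n/\log n$ in polynomial time.
\end{corollary}

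We next show that this is the right order of growth. ETH \cite{ip} asserts that, for some $s>0$, 3-SAT on $\nu$ variables cannot be decided in time $O(2^{s\nu})$. We split the variables into groups of logarithmic size, an idea taken from the lower bounds of Lokshtanov, Marx and Saurabh \cite{lms}. We then magnify the answer with many dummy agents, in the spirit of Halld\'orsson's bound for minimum maximal independent sets \cite{hall}.

\begin{theorem}\label{thm:coreLB}
Assume ETH. For every $c\ge1$ there is a $\delta>0$ such that no $O(L^c)$-time algorithm approximates \BC\ within $\delta n\log\log n/\log n$. In particular, no polynomial time algorithm has ratio $o(n\log\log n/\log n)$.
\end{theorem}

\begin{proof}
Let $\gamma=s/(3c)$ and $\delta=\gamma/50$. Take a 3-SAT formula on $\nu$ variables, with $\nu$ large and with $O(\nu^3)$ distinct clauses. Put $b=\lceil\frac12\log\nu\rceil$ and split the variables into $q=\lceil\nu/b\rceil\le3\nu/\log\nu$ groups of size at most $b$. Each group has at most $d=2^b\le2\sqrt\nu$ truth assignments. We build a game with $n=\lceil2^{\gamma\nu}\rceil$ agents.

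\medskip
\begin{compactitem}
\item[--] Each group $j$ has a \emph{selector} agent $s_j$, and an agent $a_{j,\sigma}$ for each of its assignments $\sigma$. The pair $\{s_j,a_{j,\sigma}\}$ has utility $3n$.
\item[--] There is an agent $z$. For each clause $C$, the coalition $K_C$ consists of $z$ and all $a_{j,\sigma}$ such that $\sigma$ makes a literal of $C$ true. It has utility $2n$ and at most $3d+1$ members.
\item[--] The remaining agents are dummies. Together with $z$ they form a coalition $Z$ of utility $n$. Since $\nu$ is large, $|Z|\ge n/2$.
\end{compactitem}
\medskip

\textit{(Yes)} Suppose that the formula is satisfiable. The $q$ pairs that encode a satisfying assignment use all selectors and meet every $K_C$. Followed by $Z$ and the remaining singletons, they form a greedy sequence. So there is a core stable partition of welfare at least $n^2/2$.

\medskip
\textit{(No)} Suppose that the formula is unsatisfiable, and let $\pi$ be core stable. Every selector is in a pair, since otherwise any of her pairs blocks. These pairs encode an assignment, which falsifies some clause $C$. If $Z\in\pi$, then $z$ has utility $n$ and the other members of $K_C$ are alone, so $K_C$ blocks. Hence $Z\notin\pi$. At most one clause coalition is formed, so for large $\nu$,
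\[
W(\pi)\le 6qn+2n(3d+1)+n\le7qn .
\]

The two welfare bounds differ by the factor
\[
\frac n{14q}\ \ge\ \frac{n\log\nu}{42\nu}\ =\ \Bigl(\frac\gamma{42}+o(1)\Bigr)\frac{n\log\log n}{\log n}\ >\ \delta\,\frac{n\log\log n}{\log n}.
\]
An algorithm with the stated ratio therefore decides satisfiability. Since $L=O(n^2)$, building the game and running the algorithm takes time $O(n^{3c})=O(2^{s\nu})$, contradicting ETH.
\end{proof}

\section{Core Stable and Individually Stable Partitions}

We now require both properties that \textsc{Greedy} guarantees. We first show that any constant factor can still be saved, and then that nothing more can be expected.

\begin{theorem}\label{thm:bothUB}
For $1\le t\le n$, \BB\ can be approximated within $n/t$ in time $m^tL^{O(1)}$.
\end{theorem}

\begin{proof}
Do the following for every greedy sequence of at most $t$ coalitions. While the sequence has a coalition $C$ and leaves uncovered an agent $i$ such that $C+i$ is listed and $U(C+i)=U(C)$, replace $C$ by $C+i$. The sequence stays greedy, since its utilities are unchanged and no new coalition becomes available at any position. Then complete it by \textsc{Greedy}. All resulting partitions are core stable. Return the best one that is also individually stable.

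Let $\pi^*$ be an optimal solution, with coalitions $C_1,C_2,\dots$ in order of non-increasing utility, and let $p=\min\{t,|\pi^*|\}$. Let $\pi$ be the partition obtained from the prefix $C_1,\dots,C_p$. Clearly $W_t(\pi)\ge W_t(\pi^*)$. By \eqref{eq:top}, it suffices to show that $\pi$ is individually stable.

Put $\theta=U(C_p)$. No $C_j$ with $U(C_j)>\theta$ is enlarged, because the first agent added to it would have utility at most $\theta$ in $\pi^*$ and could join it there. Hence $\pi$ and $\pi^*$ have the same coalitions of utility above $\theta$. Suppose that $i$ can join $T\in\pi$. By Lemma~\ref{lem:greedy}(b), $U(T+i)=U(T)>u_i(\pi)$. There are three cases.

\medskip
\begin{compactitem}
\item[--] If $U(T)>\theta$, then $T\in\pi^*$ and $u_i(\pi^*)<U(T)$, so $i$ can join $T$ in $\pi^*$.
\item[--] If $T$ belongs to the enlarged prefix and $U(T)=\theta$, then $u_i(\pi)<\theta$. So $i$ is outside the enlarged prefix, and the enlargement would not have stopped.
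\item[--] If $T$ was picked by \textsc{Greedy}, then $i$ was still uncovered, and $T+i$ would have been preferred.
\end{compactitem}
\medskip
Each case is a contradiction.
\end{proof}

The exponent $t$ in this running time has a simple cause. Under individual stability, a coalition can require that particular outsiders be well off. This lets an edge of a graph require that both of its endpoints be selected.

\begin{theorem}\label{thm:bothLB}
Let $g$ be a computable, non-decreasing, unbounded function from the positive integers to the positive integers. Unless $\mathbf{FPT}=\mathbf{W[1]}$, no polynomial time algorithm approximates \BB\ within $n/g(n)$. This holds even if the output is compared only with partitions that are Pareto optimal, core stable and individually stable.
\end{theorem}

\begin{proof}
In MULTICOLORED-CLIQUE we are given a graph with vertex classes $V_1,\dots,V_q$ and ask for a clique with one vertex in each class. This problem is \textbf{W[1]}-hard with parameter $q$ \cite{fhrv}. We may assume that $q\ge2$, that no edge lies inside a class, and that any two classes are joined by an edge.

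The agents are the vertices, the edges, selectors $s_a$ for $1\le a\le q$ and $s_{ab}$ for $1\le a<b\le q$, an agent $z$, and dummies. Let $n$ be the least integer that is at least twice the number of non-dummy agents and satisfies $g(n)>14q^2$.

\medskip
\begin{compactitem}
\item[--] For $v\in V_a$, the pair $\{s_a,v\}$ has utility $3n$.
\item[--] For an edge $e$ between $V_a$ and $V_b$, let $T_e=\{s_{ab},e\}$. For each endpoint $x$ of $e$, the coalitions $T_e$, $T_e+x$ and $T_e+x+z$ have utility $2n$.
\item[--] The coalition $Z$ of $z$ and all dummies has utility $n$.
\end{compactitem}
\medskip

\textit{(Yes)} Given a clique $v_1,\dots,v_q$ with $v_a\in V_a$, form the pairs $\{s_a,v_a\}$, the coalitions $T_e$ of the clique edges, $Z$, and singletons. This is a greedy sequence of welfare at least $n^2/2$. By Lemma~\ref{lem:greedy}(b), an agent who can join a coalition would have to be an endpoint of a clique edge $e$ joining $T_e$. But such an agent already has utility $3n$, so the partition is individually stable.

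It is also Pareto optimal. A partition in which nobody is worse off must contain the same pairs $\{s_a,v_a\}$, hence the same coalitions $T_e$, and also $Z$. This leaves all other agents alone.

\medskip
\textit{(No)} Suppose that there is no such clique, and let $\pi$ be core stable and individually stable. No selector is alone, since otherwise a pair containing her blocks. So each $s_a$ is paired with a vertex $v_a$, and each $s_{ab}$ has utility $2n$.

Assume that $Z\in\pi$. Then no coalition $T_e+x+z$ is formed. No coalition $T_e+x$ is formed either, because $z$ could join it. Hence each $s_{ab}$ lies in a coalition $T_e\in\pi$, and all vertices other than $v_1,\dots,v_q$ are alone. An endpoint of $e$ that is alone could join $T_e$, so $e=v_av_b$. Thus $v_1,\dots,v_q$ is a clique, a contradiction. Therefore $Z\notin\pi$ and
\[
W(\pi)\le6qn+8\binom q2n+n\le7q^2n .
\]

The two bounds differ by the factor $n/(14q^2)>n/g(n)$. The size of the game is bounded by a computable function of $q$ times a polynomial in the size of the graph. An algorithm with ratio $n/g(n)$ would therefore put MULTICOLORED-CLIQUE in \textbf{FPT}.
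\end{proof}

\section{Individually Stable Partitions}

For individual stability alone, we show that \textsc{Greedy} is optimal up to lower order terms.

\begin{theorem}\label{thm:isUB}
For $n\ge2$, \textsc{Greedy} has ratio $n/2$ for each of \BI, \BC\ and \BB. Under a size bound $k$, it also has ratio $k$ for each of them.
\end{theorem}

\begin{proof}
The output $\pi=(C_1,C_2,\dots)$ is core stable and individually stable \cite{ck}. Let $\pi^*$ be any partition into listed coalitions. If $|C_1|\ge2$, then $W_2(\pi)=2U(C_1)\ge W_2(\pi^*)$. If $C_1=\{i\}$, the tie-breaking rule implies that $\{i\}$ is the only listed coalition containing $i$. Then $\{i\}\in\pi^*$, and all other coalitions of $\pi^*$ have utility at most $U(C_2)$. Again $W_2(\pi)\ge W_2(\pi^*)$, and \eqref{eq:top} gives the ratio $n/2$.

The ratio $k$ is the usual greedy bound for set packing. Each $G\in\pi^*$ has a member $i$ with $u_i(\pi)\ge U(G)$, so $|G|\,U(G)\le k\sum_{i\in G}u_i(\pi)$. Now sum over $G$.
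\end{proof}

In a core stable partition, the best coalitions can be fixed without regard to the worse ones. Under individual stability, a valuable coalition may survive only if agents of negligible utility are arranged correctly. The next gadget makes this arrangement hard to find.

Take an instance of the \textbf{NP}-complete problem EXACT-COVER by 3-sets \cite{gj}, with ground set $X$. The \emph{cover gadget} has agents $X\cup\{h,h'\}$ and the following coalitions.

\medskip
\begin{compactitem}
\item[--] Each given 3-set has utility $2$, and so does $\{h,h'\}$.
\item[--] For each $x\in X$, the pair $\{h',x\}$ has utility $3$.
\end{compactitem}

\begin{lemma}\label{lem:gadget}
Suppose that a game contains the cover gadget, and that no further listed coalition meets $X\cup\{h'\}$. If an exact cover exists, the agents of the gadget can be partitioned into listed coalitions that have no listed proper supersets. Otherwise, no individually stable partition contains $\{h,h'\}$.
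\end{lemma}

\begin{proof}
For the first claim, take an exact cover together with $\{h,h'\}$. For the second, suppose that an individually stable partition contains $\{h,h'\}$. No $x\in X$ is alone, since $h'$ could join her. Hence the 3-sets in the partition form an exact cover.
\end{proof}

\begin{theorem}\label{thm:isLB}
For every fixed $0<\epsilon<1$, approximating \BI\ within $n/2-n^\epsilon$ is \textbf{NP}-hard.
\end{theorem}

\begin{proof}
Let $n=(|X|+4)^{\lceil1/\epsilon\rceil}$. Add to the cover gadget a set $Z$ of $n-|X|-2$ new agents, fix $z\in Z$, and put $U(Z)=n^2$ and $U(\{h,z\})=n^2+1$.

\medskip
\textit{(Yes)} If an exact cover exists, add $Z$ to the partition from Lemma~\ref{lem:gadget}. No coalition of the result has a listed proper superset, so it is individually stable. Its welfare is at least $|Z|n^2$.

\medskip
\textit{(No)} Otherwise, let $\pi$ be individually stable. If $Z\in\pi$, then $h$ is alone by Lemma~\ref{lem:gadget}, and $z$ can join her. So $Z\notin\pi$, and $W(\pi)\le2(n^2+1)+3n\le2n^2+4n$.

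\medskip
The two bounds differ by the factor
\[
\frac{|Z|}2-\frac{|Z|}{n+2}\ >\ \frac n2-\frac{|X|}2-2\ >\ \frac n2-n^\epsilon. \qedhere
\]
\end{proof}

\section{Coalitions of Bounded Size}

In this section, coalitions have at most $k$ members, for a constant $k$. For individual stability, the ratio $k$ of Theorem~\ref{thm:isUB} is the exact threshold.

\begin{theorem}\label{thm:isK}
For every fixed $k\ge3$ and $0<\epsilon<1$, approximating \BI\ within $k-\epsilon$ is \textbf{NP}-hard under the size bound $k$.
\end{theorem}

\begin{proof}
Add to the cover gadget $k$ disjoint sets $G_1,\dots,G_k$ of $k$ new agents each. Fix $v_j\in G_j$ for each $j$, fix $w\in G_1\setminus\{v_1\}$, and let $B_j=\{v_1,\dots,v_j\}$. With $H=\lceil5n/\epsilon\rceil$, put

\medskip
\begin{compactitem}
\item[--] $U(G_j)=H$ for $1\le j\le k$,
\item[--] $U(\{h,v_2\})=U(\{h,v_2,w\})=H+1$,
\item[--] $U(B_j)=H+2$ for $2\le j\le k$.
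\end{compactitem}
\medskip

\textit{(Yes)} If an exact cover exists, add $G_1,\dots,G_k$ to the partition from Lemma~\ref{lem:gadget}. No coalition of the result has a listed proper superset. It is therefore individually stable, and its welfare is at least $k^2H$.

\medskip
\textit{(No)} Otherwise, let $\pi$ be individually stable, so that $\{h,h'\}\notin\pi$. Assume that $G_1\in\pi$. Since $v_1,w\in G_1$, neither $\{h,v_2,w\}$ nor any $B_j$ is formed. If $h$ is alone, then $v_2$ has utility at most $H$ and can join her. If $\{h,v_2\}\in\pi$, then $w$ can join this pair. These are the only possibilities for $h$, so $G_1\notin\pi$.

It follows that $\pi(v_1)=B_j$ for some $j\ge1$. If $j<k$, then $v_{j+1}$ has utility at most $H+1$ and can join $B_j$. Hence $B_k\in\pi$. This coalition meets every coalition in the three items above, so $W(\pi)\le k(H+2)+3n\le kH+5n$.

\medskip
The two bounds differ by the factor $k^2H/(kH+5n)>k-5n/H\ge k-\epsilon$.
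\end{proof}

For core stability, the agents that encode the hard instance need high utility. We make their welfare negligible by letting them control a long chain of coalitions.

\begin{theorem}\label{thm:coreK}
For every fixed $k\ge3$ and $0<\epsilon<1$, approximating \BC\ or \BB\ within $k-1-\epsilon$ is \textbf{NP}-hard under the size bound $k$.
\end{theorem}

\begin{proof}
We reduce from VERTEX-COVER \cite{gj}, with graph $(V,E)$ and bound $1\le q\le|V|$. Let $R\ge\max\{2,|V|\}$ and $H=R^2$. The agents are the vertices, selectors $s_1,\dots,s_q$, and the members of pairwise disjoint new $k$-sets $G_0,\dots,G_R$ and $F_{r,j}$, where $1\le r\le R$ and $1\le j\le k-2$.

Choose pairwise disjoint $k$-sets $B_1,\dots,B_R$ such that $B_r$ has one agent from each of $G_{r-1}$, $G_r$ and $F_{r,1},\dots,F_{r,k-2}$. Fix $z\in G_0\setminus B_1$. Assign the utilities $H+2R+3,\ H+2R+2,\ \dots,\ H$ in the following order:

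\medskip
\begin{compactitem}
\item[--] the first value to all pairs $\{s_a,v\}$ with $v\in V$,
\item[--] the second value to all triples $\{z,u,v\}$ with $uv\in E$,
\item[--] the next $2R+1$ values to $G_0,B_1,G_1,\dots,B_R,G_R$, one each,
\item[--] the last value to all $F_{r,j}$.
\end{compactitem}
\medskip

Listed coalitions of equal utility have equal size. By Lemma~\ref{lem:greedy}(b), every core stable partition is thus individually stable, and the two problems coincide on this game.

\medskip
\textit{(Yes)} Pair the selectors with a vertex cover of size $q$. Continue with $G_0,\dots,G_R$, all $F_{r,j}$, and singletons. This is a greedy sequence of welfare at least $Rk(k-1)H$.

\medskip
\textit{(No)} Every greedy sequence covering $N$ begins with $q$ pairs. If there is no vertex cover of size $q$, the next pick is a triple containing $z$. This excludes $G_0$ and forces $B_1$, which excludes $G_1$ and forces $B_2$, and so on. After $B_R$, only singletons are available. The welfare is at most $(Rk+2q+3)(H+2R+3)+n$.

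\medskip
Since $k$ is fixed, $n=O(R)$, and the two bounds differ by the factor $k-1-O(|V|/R)$. Take $R$ to be a sufficiently large constant multiple of $|V|$.
\end{proof}

Finally, we show that there is little room to improve this hardness factor for \BC. We modify the lexicographic potential of \cite{ck}, which counts the utility of a coalition once per member. For a partition $\pi$ into listed coalitions, let $\phi(\pi)$ contain $\min\{|C|,2\}$ copies of $U(C)$ for each $C\in\pi$, sorted in non-increasing order and padded with zeros to length $n$.

A \emph{move} forms one listed coalition, or two disjoint ones. It breaks up every coalition of $\pi$ that they meet and leaves its remaining members alone. We call $\pi$ \emph{locally optimal} if no move increases $\phi$ lexicographically. This can be checked in polynomial time.

\begin{theorem}\label{thm:local}
Under a size bound $k\ge2$, every locally optimal partition $\pi$ is core stable and satisfies $W(\pi^*)\le(k-\frac12)W(\pi)$ for every core stable partition $\pi^*$.
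\end{theorem}

\begin{proof}
Forming a blocking coalition breaks up only coalitions of smaller utility, so it increases $\phi$. Hence $\pi$ is core stable.

Fix $\theta>0$. Consider the bipartite graph whose two sides are the coalitions of utility at least $\theta$ in $\pi$ and in $\pi^*$, with an edge between any two that intersect. Both partitions are core stable, so every node has a neighbor of at least the same utility.

Take a connected component. Suppose that it has $b$ coalitions of $\pi$, containing $x$ agents in total, and $b^*$ coalitions of $\pi^*$, containing $x^*$ agents. We claim that $x^*\le(k-\frac12)x$. Distinct edges correspond to disjoint nonempty sets of agents, so the component has at most $x$ edges. Connectivity gives $b+b^*-1\le x$.

If $b\ge2$, then $b-1\ge b/2\ge x/(2k)$, and
\[
x^*\le kb^*\le kx-k(b-1)\le kx-x/2 .
\]

If $b=1$, let $B$ be the coalition of $\pi$ in the component, so that $x=|B|\le k$ and $b^*\le x$. It has a neighbor $G$ with $U(G)\ge U(B)$. As $B$ is the only neighbor of $G$, we have $U(G)=U(B)$. If $|G|=1$, then
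\[
x^*\le1+k(x-1)=kx-(k-1)\le kx-x/2 .
\]
Suppose that $|G|\ge2$. A move that forms coalitions of $\pi^*$ from this component breaks up no coalition of utility at least $\theta$ other than $B$. If $x=1$, forming $G$ replaces one copy of $U(B)$ by two. If $b^*\ge2$, forming $G$ and another neighbor of $B$ restores the lost copies of $U(B)$ and adds a value of at least $\theta$. Either move would increase $\phi$. So $x\ge2$ and $b^*=1$, which gives $x^*\le k\le(k-\frac12)x$.

Summing the claim over all components yields
\[
|\{i:u_i(\pi^*)\ge\theta\}|\ \le\ (k-\tfrac12)\,|\{i:u_i(\pi)\ge\theta\}| .
\]
Integrating over $\theta>0$ proves the theorem.
\end{proof}

\begin{corollary}\label{cor:pls}
Under a size bound $k\ge2$, approximating \BC\ within $k-\frac12$ is not \textbf{NP}-hard unless $\mathbf{NP}=\mathbf{coNP}$.
\end{corollary}

\begin{proof}
We use the standard argument of Johnson, Papadimitriou and Yannakakis \cite{jpy}. Suppose that SAT can be decided in polynomial time with any oracle that returns $(k-\frac12)$-approximate solutions. Locally optimal partitions always exist, and they are valid answers by Theorem~\ref{thm:local}. A nondeterministic machine can guess and verify one for each distinct query. It can thereby certify unsatisfiability.
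\end{proof}

\section{Conclusion}

We studied how far the greedy algorithm for HGCRP can be improved when its output must remain stable and is compared with the best stable partition. With no bound on coalition sizes, the factor that can be saved over $n$ in polynomial time is

\medskip
\begin{compactitem}
\item[--] $\Theta(\log n/\log\log n)$ for core stability, under ETH,
\item[--] any constant, but no computable, non-decreasing, unbounded function, for core and individual stability together, unless $\mathbf{FPT}=\mathbf{W[1]}$,
\item[--] asymptotically $2$ for individual stability, unless $\mathbf{P}=\mathbf{NP}$.
\end{compactitem}
\medskip

\noindent All three ratios are far above the ratio $\sqrt n$ that is achievable without stability.

Under a size bound $k\ge3$, and assuming $\mathbf{P}\ne\mathbf{NP}$, the threshold is exactly $k$ for individual stability and lies between $k-1$ and $k$ for the other two problems. The local search of Theorem~\ref{thm:local} takes at most $(n+1)^d$ moves when the listed coalitions have $d$ distinct utilities, but we have no polynomial bound in general. The exact thresholds for these two problems, and the case $k=2$, are not settled here.

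\end{document}
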